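# The Memory of Stable Minima in Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a recurrent network becomes sharper as its memory becomes longer, which forces gradient descent (GD) to take small steps. This *curse of memory* has been quantified for given weights, leaving open whether a wider network or a different choice of weights can avoid it. We settle the question for linear recurrences. For every target filter, we determine the largest step size at which GD can converge to it at all sequence lengths, with no restriction on width or weights. For a dense recurrence, the answer is given up to absolute constants by the Hankel norm of the filter and the ½-Hölder seminorm of its frequency response. In particular, recalling an input after $T$ steps requires a step size of order $1/T$ at every width. For a complex diagonal recurrence, the answer is exactly the reciprocal of the Hankel norm, which equals one for every delay. We also give an exact formula for real diagonal recurrences. Thus complex diagonal networks can stably learn strictly more filters than dense ones, although they are a special case of them. Finally, we obtain the corresponding characterizations for stochastic gradient descent.

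## 1 Introduction

Recurrent neural networks (RNNs) have long been hard to train on tasks with long-range dependencies (Bengio et al., 1994). Much recent progress came from making the recurrence linear and diagonal (Gu et al., 2022; Orvieto et al., 2023). Expressive power cannot explain the benefit of diagonal matrices, since a dense matrix can always be chosen diagonal.

One obstacle to training is the curvature of the loss. GD with step size $\eta$ is stable at a minimum only if the *sharpness*, the top eigenvalue of the Hessian, is at most $2/\eta$ (Wu et al., 2018). Martens & Sutskever (2011) suggested that long memory makes RNNs very sensitive to their weights, and Zucchet & Orvieto (2024) quantified the effect. For one unit $h_i=\lambda h_{i-1}+x_i$ driven by white noise, the curvature in $\lambda$ at the optimum is

$$\frac{1+\lambda^2}{(1-\lambda^2)^3}. \tag{1}$$

This diverges as the memory grows, even though the recurrence is contractive.

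Formula (1) describes one implementation of one filter. An overparameterized network can implement the same filter in any basis, with any number of redundant states. On sequences of finite length it can also use entirely different eigenvalues. So is the curse intrinsic to the task? Which filters can be learned with a step size that does not vanish with the sequence length, and how does this depend on the architecture?

In this paper we answer these questions for linear RNNs. Let $f=(f_t)_{t\ge0}$ be the target impulse response, let $F(z)=\sum_t f_tz^{t+1}$, and let $H_f=(f_{s+t})_{s,t\ge0}$ be its Hankel matrix. In Sec. 3 we show that the least sharpness of a dense RNN that fits $f$ on long sequences is, up to absolute constants,

$$\sup_{|z|<1}(1-|z|^2)|F'(z)|^2+\|H_f\|. \tag{2}$$

No amount of width removes the first term. Splitting the recurrence into $L$ independent heads divides it by $L$.

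In Sec. 4 we prove that the least sharpness of a complex diagonal RNN is exactly $2\|H_f\|$, and we compute it exactly for real diagonal RNNs. This separates the three architectures. For example, the critical step size for $f_t=1/(t+1)$ is $1/\pi$ for diagonal networks and zero for dense ones.

Finally, in Sec. 5 we treat stochastic gradient descent (SGD), for which the nuclear norm of $H_f$ replaces its operator norm.

## 2 Background: Minima stability in linear RNNs

A linear RNN reads scalars $x_1,\dots,x_n$, updates $h_i=Ah_{i-1}+Bx_i$ from $h_0=0$, and outputs

$$Ch_n=\sum_{t<n}f^\theta_t\,x_{n-t},\qquad f^\theta_t=CA^tB .$$

We consider three architectures, each of arbitrary finite width. In all of them $A$, $B$ and $C$ are trained.

- **Dense with $L$ heads.** $A$ is real and block diagonal, with $L$ unconstrained blocks. The ordinary RNN is the case $L=1$.
- **Complex diagonal.** $A=\operatorname{diag}(\lambda_j)$, all parameters are complex, and the output is $\operatorname{Re}Ch_n$. Real and imaginary parts are trained.
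- **Real diagonal.** The same, with real parameters.

The target is a bounded real sequence $f$, with $f_t\neq0$ for some $t\ge1$. For inputs with $\mathbb E\,xx^\top=I$, the quadratic loss is

$$\mathcal L_n(\theta)=\frac12\sum_{t<n}(f^\theta_t-f_t)^2 .$$

Recurrent weights are often given their own step size. We therefore use $\eta$ for $B,C$ and $\alpha\eta$ for $A$, where $\alpha>0$ is fixed. This is plain GD in the coordinates $\theta=(A/\sqrt\alpha,B,C)$, in which we take all Hessians.

**Definition 1 (Solution).** A parameter $\theta$ is a *solution at length $n$* if $\mathcal L_n(\theta)=0$. We write $\Lambda(\theta)$ and $\tau(\theta)$ for the top eigenvalue and the trace of $\nabla^2\mathcal L_n(\theta)$.

**Definition 2 (Critical step size).** An architecture *learns $f$ at step size $\eta$* if, for every $n$, there is a width at which GD converges to a solution from a set of initializations of positive measure. The *critical step size* $\eta^*(f)$ is the supremum of such $\eta$, or zero if there are none.

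The next lemma collects standard facts, proved in App. A.

**Lemma 1 (Stability conditions).** *Fix the architecture and the width, and fix $n$ such that $f_t\ne0$ for some $1\le t<n$.*

*(a) If a solution has $\Lambda(\theta)<2/\eta$, then GD converges to a solution from every point of a neighborhood of $\theta$.*

*(b) The initializations from which GD converges to a solution with $\Lambda(\theta)>2/\eta$ form a null set.*

*(c) Consider SGD with fresh batches of $b$ standard Gaussian inputs, linearized at a solution $\theta$. It is mean-square stable if $\eta\tau(\theta)\le2/3$ and unstable if $\eta\tau(\theta)>2b$.*

*Parts (a) and (c) hold for every $n$.*

For a given architecture, define

$$\Lambda(f)=\sup_n\inf_\theta\Lambda(\theta),\qquad \tau(f)=\sup_n\inf_\theta\tau(\theta),$$

where $\theta$ ranges over solutions at length $n$ of all widths. The subscripts $L$, $\mathbb C$ and $\mathbb R$ indicate the architecture. Both infima are nondecreasing in $n$, so Lemma 1 gives

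$$\eta^*(f)=2/\Lambda(f). \tag{3}$$

This identity concerns the nonlinear dynamics of GD. If the second moment matrix of the inputs, population or empirical, has eigenvalues in $[c_1,c_2]$ with $c_1>0$, then $\Lambda$ and $\tau$ change by a factor in $[c_1,c_2]$.

## 3 Large step size biases dense recurrences to short memory

Let $\|H_f\|$ be the operator norm of $H_f$ on $\ell^2$, and define

$$\|f\|_{1/2}=\sup_{|z|<1}\sqrt{1-|z|^2}\;|F'(z)| .$$

Either quantity may be infinite.

**Theorem 1 (Dense recurrences).** *For every target $f$ and every number of heads $L$,*

$$\max\Big\{\frac{\alpha}{L}\|f\|_{1/2}^2,\;2\|H_f\|\Big\}\;\le\;\Lambda_L(f)\;\le\;4\pi^2\frac{\alpha}{L}\|f\|_{1/2}^2+4\|H_f\| .$$

*Moreover, $\|H_f\|\le2\|f\|_{1/2}$. Hence $\eta_L^*(f)>0$ if and only if $\|f\|_{1/2}<\infty$.*

The proof is in App. C. For the lower bound, we probe the Hessian with a geometric input sequence. The gradient with respect to each dense block is then nearly of rank one, and the traces of these rank-one matrices add up to approximately $F'(z)$. The Frobenius norm of a rank-one matrix is at least the modulus of its trace, whatever its dimension. For the upper bound, we spread eigenvalues over the unit disc, with residues given by $F'$.

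By (3), a filter learned at step size $\eta$ satisfies

$$\|f\|_{1/2}^2\le\frac{2L}{\alpha\eta}. \tag{4}$$

This condition can be read in the frequency domain and in the time domain.

### 3.1 Frequency domain interpretation

By the Hardy–Littlewood theorem (Duren, 1970, Thm. 5.1), $\|f\|_{1/2}$ is comparable to the ½-Hölder seminorm of $F$ on the unit circle. So (4) says that

$$|F(e^{i\omega})-F(e^{i\omega'})|\lesssim\sqrt{\frac{L\,|\omega-\omega'|}{\alpha\eta}} .$$

The recurrent step size sets the frequency resolution of the network. A transition of unit height needs a band of width at least a constant times $\alpha\eta/L$.

### 3.2 Time domain interpretation

Parseval's identity on the circle $|z|^2=s$ gives $\sum_t(t+1)^2f_t^2s^t\le\|f\|_{1/2}^2/(1-s)$. Taking $s=1-1/(2T)$ yields $\sum_{T\le t<2T}f_t^2\le2e\|f\|_{1/2}^2/T$. Summing over dyadic blocks and using (4), we get

$$\sum_{t\ge T}f_t^2\le\frac{8eL}{\alpha\eta T}.$$

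Therefore the last $O(L/(\alpha\eta\varepsilon))$ inputs determine the output up to mean squared error $\varepsilon$. This needs no assumption on the spectrum of $A$.

### 3.3 Examples

**Example 1: Delay.** Let $f_T=1$ and $f_t=0$ otherwise, where $T\ge1$. Then $\|H_f\|=1$, and $\|f\|_{1/2}^2=(T+1)\big(\frac T{T+1}\big)^T$ lies between $(T+1)/e$ and $T+1$. Hence $\eta_L^*\asymp\min\{1,L/(\alpha T)\}$. A constant step size requires a number of heads proportional to the delay.

**Example 2: Power-law memory.** Let $f_t=(t+1)^{-\beta}$ with $\beta>0$. On each circle $|F'|$ is largest on the positive axis, where it is of order $(1-z)^{\beta-2}$ if $\beta<2$. Hence $\eta_L^*>0$ exactly when $\beta\ge3/2$.

## 4 Stability separates diagonal from dense recurrences

In a diagonal network the number of heads grows with the width. The first term in Theorem 1 then disappears, and the remaining term can be computed exactly. The proofs for this section are in App. D.

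**Theorem 2 (Complex diagonal recurrences).** *For every target, $\Lambda_{\mathbb C}(f)=2\|H_f\|$. Equivalently, $\eta^*_{\mathbb C}(f)=1/\|H_f\|$.*

Since $\|H_f\|\le\sup_{|z|<1}|F(z)|$, every filter of gain at most one is learned at every step size $\eta<1$, however long its memory.

For a signed measure $\mu$ on $[-1,1]$, let $H_{|\mu|}$ be the matrix with entries $\int\lambda^{s+t}d|\mu|$.

**Theorem 3 (Real diagonal recurrences).** *If $f_t=\int\lambda^td\mu$ for all $t$, for a finite signed measure $\mu$ on $[-1,1]$, then $\mu$ is unique and*

$$\Lambda_{\mathbb R}(f)=2\|H_{|\mu|}\|,\qquad \tau_{\mathbb R}(f)=2\operatorname{tr}H_{|\mu|}.$$

*If there is no such measure, both quantities are infinite.*

**Corollary 1 (Separation).** *Consider the classes of filters with positive critical step size. The dense class, which is the same for every $L$, and the real diagonal class are incomparable. The complex diagonal class strictly contains each of them.*

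Indeed, $f_t=1/(t+1)$ is the moment sequence of Lebesgue measure on $[0,1]$, and $H_f$ is the Hilbert matrix, whose norm is $\pi$. So $\eta^*_{\mathbb R}=\eta^*_{\mathbb C}=1/\pi$, while $\eta_L^*=0$ by Example 2. Conversely, a delay has $\eta_L^*>0$ but has no representing measure. Such a measure would satisfy $\lambda^{T+1}\mu=0$, so it would be concentrated at zero and give $f_T=0$. The inclusions hold because $\Lambda(f)\ge2\|H_f\|$ for every architecture (Lemma 2).

For the delay, the gap is already present at length $2T+1$, and we can identify the width at which it opens.

**Proposition 1.** *Let $f$ be the delay by $T$ and let $n\ge2T+1$.*

*(a) Every dense solution with one head has $\Lambda(\theta)\ge\alpha(T+1)$. The shift register has $\Lambda(\theta)\le\alpha(T+1)+2$.*

*(b) Every complex diagonal solution with $N$ states has $\Lambda(\theta)\ge\alpha(T+1)^2/N$. If $n$ divides $N$, there is one with $\Lambda(\theta)\le2+\alpha n^2/N$.*

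Take $\alpha=1$ and $n=2T+1$. At width $n$, the least sharpness of both architectures is of order $T$. At width $n^2$, the diagonal network reaches sharpness at most $3$, and the dense network has not improved.

## 5 SGD biases to systems of low order

Fix the batch size $b$. Consider the supremum of the step sizes at which SGD has a mean-square stable solution at every length. By Lemma 1(c), it lies between $2/(3\tau(f))$ and $2b/\tau(f)$. It remains to compute $\tau(f)$.

Let $\|\cdot\|_*$ denote the nuclear norm. Let $d\sigma$ and $d\zeta$ be area measure on the unit disc and arc length on the unit circle, both normalized to total mass one. Define

$$Q_f(z)=\sum_t\binom{t+3}{3}f_tz^t,\qquad D_f(\zeta)=3\int|Q_f(z)|\,\frac{(1-|z|^2)^2}{|1-\bar z\zeta|^2}\,d\sigma(z).$$

**Theorem 4 (Least Hessian trace).** *For every target, $2\|H_f\|_*\le\tau_{\mathbb C}(f)\le6\|H_f\|_*$, and*

$$\max\Big\{\frac{\alpha}{36L}\|D_f\|_{L^2}^2,\;2\|H_f\|_*\Big\}\;\le\;\tau_L(f)\;\le\;\frac{\alpha}{L}\|D_f\|_{L^2}^2+6\|H_f\|_* .$$

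*Moreover, $\sum_t(t+1)^2f_t^2\le\|D_f\|_{L^2}^2$.*

The proof is in App. E. If $f$ is stable for SGD at every length, then its $k$th Hankel singular value is at most $b/(\eta k)$, in all three architectures. The rank of $H_f$ is the least number of states that realizes $f$, so this is a bias toward systems of low order. For dense networks, the energy beyond lag $T$ is in addition $O(bL/(\alpha\eta T^2))$, a faster decay than under GD.

## 6 Related work

Zucchet & Orvieto (2024) derived (1) and extended the calculation to diagonalizable matrices. In experiments they found that block-diagonal structure accounts for the advantage over dense linear RNNs. They observed similar Hessian spectra for the two at small width, and attributed the advantage to adaptive step sizes. Proposition 1 shows that the spectra can separate at larger width. Kamber & Parhi (2026) gave a closed form for the sharpness of a given global minimum of a recurrent model, showed that it depends on the parameterization, and studied length generalization. We minimize over all parameterizations and widths. To our knowledge, no matching bounds for this minimum in terms of the filter were known.

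Emami et al. (2021) proved a bias toward short memory in the kernel regime, where it comes from the initialization. The bias in Sec. 3 comes from the step size and holds from almost every initialization. Li et al. (2021) and Wang & Li (2024) studied other forms of the curse of memory, concerning approximation rates, slow training and robustness to weight perturbations. Ran-Milo et al. (2024) described the benefit of complex parameterizations as an open problem, and showed that real diagonal models need exponential width or weights for typical targets. Theorems 2 and 3 determine this benefit exactly in terms of the step size, at unlimited width.

Realizations of low sensitivity are a classical subject in digital filter design (Thiele, 1986; Gevers & Li, 1993). That literature minimizes trace-type criteria over changes of basis at a fixed order.

Our lower bounds test the tangent feature matrix on a chosen vector and then eliminate the dependence on the implementation. This technique was used for shallow ReLU networks by Mulayoff et al. (2021) and Nacson et al. (2023). Representing Hankel forms by area measures is classical (Bonsall & Walsh, 1986; Peller, 2003), as is the link between Hölder symbols and weighted Hankel matrices (Peller, 2003, Ch. 6).

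## 7 Conclusion

We characterized the filters that linear RNNs can learn at a step size independent of the sequence length. The curse of memory is intrinsic to dense recurrences, and only the number of heads reduces it. Wide complex diagonal recurrences are limited by the Hankel norm alone. These results identify which solutions can attract GD. They do not say which solution is reached from a prescribed initialization, and they do not cover nonlinear recurrences or adaptive optimizers.

## A Proof of Lemma 1

Write $\mathcal L=\mathcal L_n$, which is a polynomial, and $g(\theta)=\theta-\eta\nabla\mathcal L(\theta)$.

**(a)** We follow Absil et al. (2005). On a small ball $U$ around the solution, $\nabla^2\mathcal L\preceq\kappa I$ with $\eta\kappa<2$. The Łojasiewicz inequality gives $\|\nabla\mathcal L\|\ge c\mathcal L^\gamma$ there, for some $c>0$ and $\gamma\in(0,1)$. Choose a concentric ball $U'\subset U$ with $g(U')\subset U$. While $\theta_k\in U'$,

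$$\mathcal L(\theta_k)-\mathcal L(\theta_{k+1})\ge(1-\eta\kappa/2)\,\|\nabla\mathcal L(\theta_k)\|\,\|\theta_{k+1}-\theta_k\| .$$

By concavity, $\|\theta_{k+1}-\theta_k\|\le c'\big(\mathcal L(\theta_k)^{1-\gamma}-\mathcal L(\theta_{k+1})^{1-\gamma}\big)$ for a constant $c'$. The path length is therefore at most $c'\mathcal L(\theta_0)^{1-\gamma}$. An orbit that starts close enough stays in $U'$ and converges to a critical point. The Łojasiewicz inequality forces $\mathcal L=0$ at that point.

**(b)** We adapt the argument of Lee et al. (2016). At $B=C=0$ and $A=aI$ with $a$ real, the eigenvalues of the Hessian are $0$ and $\pm\sum_{t<n}f_ta^t$. This polynomial in $a$ is nonconstant, so $\det Dg$ is not identically zero. Hence $g$ is a local diffeomorphism off a closed null set, and preimages of null sets under $g$ are null.

Let $\theta$ be a solution with $\Lambda(\theta)>2/\eta$. Split the space into orthogonal invariant subspaces $E_+$ and $E_0$ of the symmetric matrix $Dg(\theta)$. On $E_+\neq\{0\}$ its eigenvalues have modulus at least $1+\kappa$ for some $\kappa>0$, and on $E_0$ they have modulus at most $1$. Choose a closed ball $U$ around $\theta$ on which $g-Dg(\theta)$ is $\kappa/8$-Lipschitz.

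Suppose two orbits stay in $U$, and their difference $\Delta\ne0$ satisfies $\|\Delta_+\|\ge\|\Delta_0\|$. After one step,

$$\|\Delta_+'\|\ge(1+3\kappa/4)\|\Delta_+\|,\qquad\|\Delta_0'\|\le(1+\kappa/4)\|\Delta_+\| .$$

So the inequality persists and $\Delta$ grows geometrically, which is impossible. The closed set of points whose orbits stay in $U$ thus meets each translate of $E_+$ at most once, and it is null by Fubini's theorem.

The interiors of countably many such balls cover all solutions with $\Lambda>2/\eta$. Any orbit converging to one of these solutions eventually stays in one of the balls. Taking preimages under the iterates of $g$ proves the claim.

**(c)** This is the classical calculation for LMS filters (Feuer & Weinstein, 1985). Let $K=\nabla^2\mathcal L(\theta)$. The linearized update is $\delta\mapsto(I-\eta\hat K)\delta$, where $\hat K$ averages $b$ independent matrices $vv^\top$ with $v\sim\mathcal N(0,K)$. Mean-square stability means that $\sup_k\mathbb E\|\delta_k\|^2<\infty$ for every $\delta_0$. The Gaussian fourth moment formula gives

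$$\mathbb E(I-\eta\hat K)^2=I-2\eta K+\eta^2\Big[\big(1+\tfrac1b\big)K^2+\tfrac{\tau(\theta)}{b}K\Big].$$

If $\eta\tau(\theta)\le2/3$, this is at most $I$. If $\eta\tau(\theta)>2b$, it is strictly larger than $I$ on the range of $K$, which the dynamics preserve. ∎

## B Hessian computation and two lemmas

### B.1 Hessian computation

At a solution, $\nabla^2\mathcal L_n=\sum_{t<n}\nabla f_t^\theta(\nabla f_t^\theta)^\top$. For $u\in\mathbb R^n$, let $\mathcal E(u)=\|\sum_tu_t\nabla f^\theta_t\|^2$. Then

$$\Lambda(\theta)=\max_{\|u\|=1}\mathcal E(u),\qquad\tau(\theta)=\sum_{t<n}\mathcal E(e_t).$$

The maximum does not change if complex $u$ are allowed. We set $u_t=0$ for $t\ge n$ and write $u(\lambda)=\sum_tu_t\lambda^t$.

Put $r_t=A^tB$ and $o_s=(A^\top)^sC^\top$, so that $\langle o_s,r_t\rangle=f^\theta_{s+t}$. Let the superscript $l$ denote the component in head $l$. Differentiating $CA^tB$ gives

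$$\mathcal E(u)=\alpha\sum_{l=1}^L\|G^l_u\|_F^2+\Big\|\sum_tu_to_t\Big\|^2+\Big\|\sum_tu_tr_t\Big\|^2,\qquad G_u^l=\sum_{s,t}u_{s+t+1}\,o_s^l(r_t^l)^\top. \tag{5}$$

For a diagonal network and real $u$,

$$\mathcal E(u)=\alpha\sum_j|B_jC_ju'(\lambda_j)|^2+\sum_j\big(|B_j|^2+|C_j|^2\big)|u(\lambda_j)|^2. \tag{6}$$

We identify $\mathbb C^N$ with $\mathbb R^{2N}$. A complex diagonal solution is then also a dense solution, with $r_t=(\lambda_j^tB_j)_j$ and $o_s=(\overline{C_j\lambda_j^s})_j$. The last sum in (6) equals the last two terms in (5).

**Replication.** Replace a network by $k$ independent copies, with $B$ and $C$ multiplied by $k^{-1/2}$. This preserves $f^\theta$, divides the first term of (5) or (6) by $k$, and leaves the other terms unchanged.

### B.2 Implementation-free lower bounds

**Lemma 2.** *Let $\theta$ be a solution at length $n\ge2$. Put $\Lambda=\Lambda(\theta)$, $m=\lfloor n/2\rfloor$ and $H^{(m)}=(f_{s+t})_{s,t<m}$.*

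*(i) In every architecture, $\Lambda\ge2\|H^{(m)}\|$ and $\tau(\theta)\ge2\|H^{(m)}\|_*$.*

*(ii) With $L$ dense heads, for all $|z|<1$,*

$$\Big|\sum_{t<m}(t+1)f_tz^t\Big|\le\sqrt{\frac{L\Lambda}{\alpha(1-|z|^2)}}+2\Lambda\varepsilon,\qquad\text{where }\ \varepsilon=\sum_{t\ge m}(t+1)|z|^t .$$

*Proof.* (i) For $u\in\mathbb R^m$,

$$2|u^\top H^{(m)}u|=2\Big|\Big\langle\sum_su_so_s,\sum_tu_tr_t\Big\rangle\Big|\le\mathcal E(u).$$

Also $H^{(m)}=O^\top R$, where $O$ and $R$ have columns $o_t$ and $r_t$ for $t<m$. So $2\|H^{(m)}\|_*\le\|O\|_F^2+\|R\|_F^2\le\tau(\theta)$.

(ii) Taking $u=e_t$ in (5) shows that $\|o_t\|^2\le\Lambda$ and $\|r_t\|^2\le\Lambda$ for $t<n$. Now take $u_0=0$ and $u_{k+1}=z^k$ for $0\le k\le n-2$. Then $\|u\|^2\le1/(1-|z|^2)$, so (5) and Cauchy–Schwarz give

$$\sum_l\|G_u^l\|_F\le\sqrt{\frac{L\Lambda}{\alpha(1-|z|^2)}} .$$

Let $p^l=\sum_{s<m}z^so_s^l$ and $q^l=\sum_{t<m}z^tr_t^l$. The terms of $G_u^l$ with $s,t<m$ sum to $p^l(q^l)^\top$. Every other term has $s+t\ge m$, and $\sum_l\|o_s^l\|\|r_t^l\|\le\|o_s\|\|r_t\|\le\Lambda$. Therefore

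$$\Big|\sum_{s,t<m}f_{s+t}z^{s+t}\Big|=\Big|\sum_l(p^l)^\top q^l\Big|\le\sum_l\|p^l(q^l)^\top\|_F\le\sum_l\|G_u^l\|_F+\Lambda\varepsilon .$$

On the left, the terms with $s+t<m$ sum to $\sum_{t<m}(t+1)f_tz^t$. The others contribute at most $\Lambda\varepsilon$, because $|f_{s+t}|\le\Lambda$. ∎

### B.3 Solutions from measures

We use two classical results.

**Richter's theorem (1957).** Given a finite positive measure and finitely many integrable functions, there is a finitely supported positive measure with the same integrals of these functions.

**Nehari's theorem (1957).** If $\|H_f\|<\infty$, there is a function $\varphi$ on the unit circle with $\|\varphi\|_\infty=\|H_f\|$ and $\int\zeta^t\varphi\,d\zeta=f_t$ for all $t\ge0$.

**Lemma 3.** *Let $\mu$ be a finite complex measure on the closed unit disc with $\int\lambda^td\mu=f_t$ for all $t$. Put $X_{st}=\operatorname{Re}\int\lambda^s\bar\lambda^td|\mu|$. For every $n$ there is a complex diagonal solution with*

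$$\langle o_s,o_t\rangle=\langle r_s,r_t\rangle=X_{st}\qquad(s,t<n).$$

*If $\mu$ is a real measure on $[-1,1]$, the solution can be taken real diagonal.*

*Proof.* Write $\mu=\omega|\mu|$ with $|\omega|=1$. Apply Richter's theorem to $|\mu|$ and the real and imaginary parts of $\omega\lambda^t$ and $\lambda^s\bar\lambda^t$, for $s,t<n$. This gives points $\lambda_j$ with masses $\gamma_j>0$. Take $B_j=\sqrt{\gamma_j}$ and $C_j=\omega(\lambda_j)\sqrt{\gamma_j}$. ∎

For real $u$ we have $u^\top Xu=\int|u(\lambda)|^2d|\mu|$. Regard this solution as one dense head and replicate it $L$ times. With $U=(u_{s+t+1})_{s,t<n}$ and $X$ truncated to size $n$, formula (5) becomes

$$\mathcal E(u)=\frac\alpha L\operatorname{tr}(UXUX)+2u^\top Xu. \tag{7}$$

If we instead keep the solution diagonal and let the number of copies tend to infinity, we obtain

$$\Lambda_{\mathbb C}(f)\le2\|X\|,\qquad\tau_{\mathbb C}(f)\le2\operatorname{tr}X. \tag{8}$$

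The same bounds hold for $\Lambda_{\mathbb R}$ and $\tau_{\mathbb R}$ when $\mu$ is a real measure on $[-1,1]$.

## C Proof of Theorem 1

**Lower bound.** Assume $\Lambda_L(f)<\infty$. For each $n$, apply Lemma 2 to a solution of sharpness at most $\Lambda_L(f)+1/n$. Letting $n\to\infty$ with $z$ fixed gives $2\|H_f\|\le\Lambda_L(f)$ and $(1-|z|^2)|F'(z)|^2\le L\Lambda_L(f)/\alpha$.

**Upper bound.** Assume $M=\|f\|_{1/2}<\infty$, and write $h=\|H_f\|$. For $a\in[0,1)$, let $\mu_a$ be the measure $F'(\bar\lambda)\,d\sigma(\lambda)$ restricted to $a<|\lambda|^2<1$. It is finite, since $|F'(\bar\lambda)|\le M(1-|\lambda|^2)^{-1/2}$. Integrating first over the circles $|\lambda|^2=s$ gives

$$\int\lambda^td\mu_a=(1-a^{t+1})f_t,\qquad\int|u|^2d|\mu_a|\le\sum_tw_tu_t^2,\qquad w_t=M\int_a^1\frac{s^t\,ds}{\sqrt{1-s}} .$$

With $a=0$, this yields $|u^\top H_fu|=|\int u^2d\mu_0|\le2M\|u\|^2$. Hence $h\le2M$.

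From now on let $a=1-h^2/(4M^2)$. Then $w_0=h$, and so

$$ha^t\le w_t\le h. \tag{9}$$

The substitution $s=\sin^2\vartheta$ also gives

$$w_t\le2M\int_0^{\pi/2}\sin^{2t}\vartheta\,d\vartheta=\pi Mc_t,\qquad c_t=\binom{2t}{t}4^{-t}.$$

The $c_t$ are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{s+t=k}c_sc_t=1$. Therefore

$$\sum_{s+t=k}w_sw_t\le\pi^2M^2\qquad\text{for all }k. \tag{10}$$

It remains to supply the missing moments $a^{t+1}f_t$. Take $\varphi$ from Nehari's theorem, and let $\nu$ be the image of $a\varphi\,d\zeta$ under $\zeta\mapsto a\zeta$. Then $\int\lambda^td\nu=a^{t+1}f_t$, and by (9),

$$\int|u|^2d|\nu|\le h\sum_ta^{2t+1}u_t^2\le\sum_tw_tu_t^2 .$$

Thus $\mu=\mu_a+\nu$ has moments $f_t$, and its matrix satisfies $X\preceq W:=2\operatorname{diag}(w_t)$.

The trace of a product of two positive semidefinite matrices is monotone in each factor. Applying this twice, and then (10), gives for real unit $u$

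$$\operatorname{tr}(UXUX)\le\operatorname{tr}(UWUW)=4\sum_ku_{k+1}^2\sum_{s+t=k}w_sw_t\le4\pi^2M^2 .$$

By (9), $2u^\top Xu\le4h$. Substituting both bounds in (7) completes the proof. ∎

## D Separation proofs

### D.1 Proof of Theorem 2

Lemma 2(i) gives $\Lambda_{\mathbb C}(f)\ge2\|H_f\|$. Conversely, suppose $\|H_f\|<\infty$ and take $\mu=\varphi\,d\zeta$ from Nehari's theorem. Then $\int|u|^2d|\mu|\le\|H_f\|\|u\|^2$, so $\|X\|\le\|H_f\|$. Now apply (8). ∎

### D.2 Proof of Theorem 3

Uniqueness follows from the Weierstrass approximation theorem. If $\mu$ exists, then $X=H_{|\mu|}$, and (8) gives both upper bounds.

Suppose $\Lambda_{\mathbb R}(f)<\infty$, and take solutions $\theta_n$ at length $n$ with $\Lambda(\theta_n)\le\Lambda_{\mathbb R}(f)+1/n$. Define $\mu_n=\sum_jB_jC_j\delta_{\lambda_j}$ and $\nu_n=\sum_j|B_jC_j|\delta_{\lambda_j}$. By (6),

$$2\int u^2d\nu_n\le\Lambda(\theta_n)\|u\|^2\quad(\deg u<n),\qquad 2\sum_{t<n}\int\lambda^{2t}d\nu_n\le\tau(\theta_n). \tag{11}$$

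In particular, $\int\lambda^{2t}d\nu_n$ is bounded by one constant for all $t<n$. So the positive measures $\nu_n\pm\mu_n$ are bounded and tight, and each power of $\lambda$ is uniformly integrable. Along a subsequence they converge weakly, together with all their moments, to positive measures $\nu\pm\mu$.

It follows that $|\mu|\le\nu$ and that $\mu$ has moments $f_t$. The even moments of $\nu$ are bounded, so $\nu$ is supported in $[-1,1]$. Passing to the limit in (11) gives $2\|H_{|\mu|}\|\le\Lambda_{\mathbb R}(f)$.

If $\tau_{\mathbb R}(f)<\infty$, choose instead $\tau(\theta_n)\le\tau_{\mathbb R}(f)+1/n$. Since $\Lambda\le\tau$, the same limit exists. The second inequality in (11) and Fatou's lemma give $2\operatorname{tr}H_{|\mu|}\le\tau_{\mathbb R}(f)$. ∎

### D.3 Proof of Proposition 1

(a) Take $u=e_{T+1}$, so that $G_u=\sum_{s=0}^To_sr_{T-s}^\top$. Since $2T<n$,

$$\|G_u\|_F^2\ge\operatorname{tr}(G_u^2)=\sum_{s,s'=0}^Tf_{T-s+s'}f_{T-s'+s}=T+1 .$$

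The shift register has $r_t=e_t$ and $o_t=e_{T-t}$ for $t\le T$, and both vanish for $t>T$. So for unit $u$ we have $\|G_u\|_F^2=\sum_{s,t\le T}u_{s+t+1}^2\le T+1$. The other two terms of (5) are at most one each.

(b) We have $\operatorname{Re}\sum_jB_jC_j\lambda_j^T=1$. With $u=e_{T+1}$, formula (6) and Cauchy–Schwarz give $\Lambda(\theta)\ge\alpha(T+1)^2/N$.

For the upper bound, let the $\lambda_j$ be the $n$th roots of unity, with $B_j=n^{-1/2}$ and $C_j=n^{-1/2}\lambda_j^{-T}$. This is a solution. By the discrete Parseval identity, (6) equals $\frac\alpha n\sum_tt^2u_t^2+2\|u\|^2$, which is at most $(\alpha n+2)\|u\|^2$. Now replicate it $N/n$ times. ∎

## E Proof of Theorem 4

For bounded, real, positive semidefinite matrices $X,Y$ on $\ell^2$, put $X(z)=\sum_{s,t}X_{st}z^s\bar z^t$ and

$$[X,Y]=\sum_{k\ge0}\ \sum_{s+t=k}\ \sum_{s'+t'=k}X_{ss'}Y_{tt'} .$$

Each term of the outer sum is nonnegative. If $X$ and $Y$ are the Gram matrices of the $o_s$ and the $r_t$ of one head, the $k$th term equals $\|G_{e_{k+1}}\|_F^2$. Expanding the product shows that

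$$\int X(\rho\zeta)\,Y(\rho\zeta)\,d\zeta\ \uparrow\ [X,Y]\qquad\text{as }\rho\uparrow1. \tag{12}$$

Let $v(z)=((t+1)z^t)_{t\ge0}$. Since $\sum_{s+t=k}(s+1)(t+1)=\binom{k+3}3$, we have $Q_f(z)=v(z)^\top H_fv(z)$.

### E.1 Upper bounds

Let $\mu=3Q_f(\bar\lambda)(1-|\lambda|^2)^2d\sigma$. The measure $|\mu|$ is invariant under conjugation, because $f$ is real. Hence

$$D_f(\zeta)=\int\frac{d|\mu|(\lambda)}{|1-\lambda\zeta|^2},\qquad\int D_f\,d\zeta=\int\frac{d|\mu|}{1-|\lambda|^2}=3\int|Q_f|\,(1-|z|^2)\,d\sigma .$$

Suppose $H_f=\sum_i\kappa_i\phi_i\phi_i^\top$ is nuclear, with real unit eigenvectors $\phi_i$. Then $|Q_f|\le\sum_i|\kappa_i||\phi_i^\top v|^2$, and

$$\int|\phi_i^\top v(z)|^2(1-|z|^2)\,d\sigma=\sum_t\frac{t+1}{t+2}\,\phi_{i,t}^2\le1 .$$

Thus $\int D_f\,d\zeta\le3\|H_f\|_*$.

Whenever $D_f$ is integrable, $\mu$ is finite. Its moments are $3\binom{t+3}3f_t\int_0^1s^t(1-s)^2ds=f_t$, and its matrix $X$ has trace $\int D_f\,d\zeta$. By (8), $\tau_{\mathbb C}(f)\le6\|H_f\|_*$.

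Next, $X(z)=\int|1-\lambda z|^{-2}d|\mu|$. The integrand is subharmonic in $z$, so $X(z)$ is at most the Poisson integral of $D_f$. By (12), $[X,X]\le\|D_f\|_{L^2}^2$. Summing (7) over $u=e_t$ gives the upper bound on $\tau_L(f)$.

Finally, $F'(z)=\int(1-\lambda z)^{-2}d\mu$, so $|F'(z)|\le X(z)$. Parseval's identity and (12) give $\sum_t(t+1)^2f_t^2\le\|D_f\|_{L^2}^2$.

### E.2 Lower bounds

The bounds by $2\|H_f\|_*$ follow from Lemma 2(i). The remaining bound rests on the following lemma.

**Lemma 4.** *If $\begin{pmatrix}X&H_g\\H_g&Y\end{pmatrix}$ is real, bounded and positive semidefinite, then $\|D_g\|_{L^2}^2\le36\,[X,Y]$.*

*Proof.* Among the self-adjoint $V$ with $\begin{pmatrix}X&V\\V&Y\end{pmatrix}\succeq0$ there is a largest one, the geometric mean $Z$ of $X$ and $Y$ (Pusz & Woronowicz, 1975; Ando, 1978). It is real by uniqueness. It satisfies $Z\succeq\pm H_g$ and $Z(z)^2\le X(z)Y(z)$.

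Put $p(z)=|z|^2Z(z)\ge0$. Its Laplacian is $\Delta p=4v^*Zv$. Multiply $v$ by a unit complex number so that $v^\top H_gv\ge0$, and write it as $v_1+iv_2$ with real $v_1,v_2$. Then

$$|Q_g|=v_1^\top H_gv_1-v_2^\top H_gv_2\le v^*Zv=\tfrac14\Delta p .$$

We now use a standard Littlewood–Paley argument (cf. Stein, 1970, Ch. IV). With $d\gamma=\frac14\log|z|^{-2}\,d\sigma$, Green's formula reads $\int\Delta\psi\,d\gamma=\int\psi\,d\zeta-\psi(0)$ for $\psi$ smooth on the closed disc. Let $p_\rho(z)=p(\rho z)$ with $\rho<1$. Let $w$ be the harmonic extension of a nonnegative trigonometric polynomial.

We have $\Delta(p_\rho^2)\ge2|\nabla p_\rho|^2$ and $\Delta(w^2)=2|\nabla w|^2$. Hence, with norms taken on the unit circle,

$$2\int|\nabla p_\rho|^2d\gamma\le\|p_\rho\|_{L^2}^2,\qquad2\int|\nabla w|^2d\gamma\le\|w\|_{L^2}^2 .$$

Apply Green's formula to $p_\rho w$, then Cauchy–Schwarz, then (12):

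$$\int w\,\Delta p_\rho\,d\gamma=\int p_\rho w\,d\zeta-2\int\nabla p_\rho\cdot\nabla w\,d\gamma\le2\|p_\rho\|_{L^2}\|w\|_{L^2}\le2[X,Y]^{1/2}\|w\|_{L^2}.$$

Let $\rho\uparrow1$, using Fatou's lemma and $\log|z|^{-2}\ge1-|z|^2$. By the Poisson formula for $w$,

$$\int D_g\,w\,d\zeta=3\int|Q_g|\,(1-|z|^2)\,w\,d\sigma\le6[X,Y]^{1/2}\|w\|_{L^2}.$$

Fejér means and Fatou's lemma extend this to all bounded $w\ge0$. Taking $w=\min\{D_g,k\}$ and letting $k\to\infty$ proves the lemma. ∎

Now assume $\tau_L(f)<\infty$, and take solutions at length $n$ with trace at most $\tau_L(f)+1/n$. For each of them, $\sum_{t<n}(\|o_t\|^2+\|r_t\|^2)\le\tau_L(f)+1$. Along a subsequence, all inner products among the vectors $o_s^l$ and $r_t^l$ of each head therefore converge.

For each $l$, the limit is a positive semidefinite block matrix of finite trace, with diagonal blocks $X^l$ and $Y^l$. Its off-diagonal block is a Hankel matrix $H_{g^l}$, because $\langle o_s^l,r_t^l\rangle$ depends only on $s+t$. Moreover, $\sum_lg^l=f$.

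By (5) and Fatou's lemma, $\alpha\sum_l[X^l,Y^l]\le\tau_L(f)$. Since $D_f\le\sum_lD_{g^l}$, Lemma 4 gives

$$\|D_f\|_{L^2}^2\le L\sum_l\|D_{g^l}\|_{L^2}^2\le\frac{36L}{\alpha}\,\tau_L(f). \qquad∎$$
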